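# The Communication Cost of Efficient Multi-Source Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for missing outcomes at a target site can be calibrated more precisely with data from other sites, but individual records often cannot be pooled. We ask how many bits the sites must exchange to calibrate as well as the efficient pooled estimator, when the target also observes some outcomes. Let the conditional score distribution be β-smooth and the covariate density ratios γ-smooth in dimension $d$, with $\beta+\gamma>d/2$ and no smoothness imposed on the covariate densities. We determine the minimax error added by federation, up to logarithmic factors in the budget, over all interactive protocols. When the target observes a fixed fraction of its outcomes, uniform efficiency costs $n^{\kappa+o(1)}$ bits, where
$$\kappa=\frac{\max\{0,\ d/2-\gamma,\ d-\beta-\gamma\}}{\beta+\gamma}.$$
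Summaries of polylogarithmic size therefore suffice exactly when $\gamma\ge d/2$ and $\beta+\gamma\ge d$, which is twice the total smoothness needed with pooled data. The optimal protocol replaces the target population by a nearby random one whose density ratio is cheap to agree on, and corrects the difference with the target's own outcomes.

## 1 Introduction

Conformal inference builds a prediction set by thresholding a score at an estimated quantile. Under covariate shift, estimating this quantile is a missing data problem (Tibshirani et al., 2019; Yang et al., 2024). Liu, Levis, Normand and Han (2024), hereafter LLNH, consider a target site with partly missing outcomes and several source sites. They derive the efficient influence function when the conditional outcome distribution is common, and give a pooled estimator with a second-order remainder. They also give a federated estimator. They identify the covariate density ratio as the main reason to share data, and suggest that coarse summaries can supply it. Their federated guarantee (Theorem 2.9), however, contains a first-order term: the distance between the score distributions fitted at two sites. This leaves open how coarse the summaries can be if pooled efficiency is to be kept.

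With pooled data, the smoothness threshold for such functionals is $\beta+\gamma=d/2$ (Robins et al., 2009). Above it, efficiency needs no smoothness of the covariate density (Liu et al., 2017). Federated semiparametric methods exchange covariate moments or fitted nuisance functions (Han et al., 2021; Li and Duan, 2024; Huang et al., 2025), and Li and Duan attain an efficiency bound in this way. These methods economize on rounds of communication, but do not determine how long the messages must be.

Bit budgets have been studied for nonparametric function estimation (Zaman and Szabó, 2022), for correlations (Hadar et al., 2019), and for bilinear functionals of two distributions (Gopalan et al., 2025). The last two works are the closest to ours. Our functional is an inner product between a covariate density and a regression function, but in the design of LLNH *each site approximately knows both factors*. The target learns the regression from its own outcomes, and the source's covariate density equals the target's up to a smooth multiplier. The usual linear sketches (Alon et al., 1999) can exploit either form of side information, but not both at once.

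In this paper, we show that the two savings multiply, and that no protocol does better. This yields the minimax trade-off among bits, target outcomes and coverage error. To our knowledge, neither bound was previously available.

## 2 Prediction interval construction under a budget

### 2.1 Notation and background

There are $K\ge2$ sites, with $K$ fixed and site $0$ the target. Covariates lie in $[0,1]^d$, and $S=S(X,Y)\in[0,1]$ is a fixed conformal score. Conditional on group sizes, we have independent samples of:

- $n$ target subjects with missing outcomes and covariate density $p$;
- $N_k$ subjects at site $k$ with observed outcomes and covariate density $g_k$, for $k=0,\dots,K-1$.

Source subjects with missing outcomes do not enter the efficient influence function and are omitted. Write $\ell=N_0$ and $N=\sum_{k\ge1}N_k$. We take $N_k\asymp n$ for $k\ge1$, and $\ell\asymp n^\lambda$ for a fixed $\lambda\in(0,1]$. The positivity assumption of LLNH corresponds to $\lambda=1$. The density ratios are $\omega_k=p/g_k$, and $\omega_0$ is proportional to the target's odds of missingness.

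**Assumption 2.1 (Missing at random and common outcome distribution).** The function $m(r,x)=\mathbb P(S\le r\mid X=x)$ is the same in all groups.

**Assumption 2.2 (Regularity).** Fix $L\ge2$ and $\beta,\gamma>0$ with $\beta+\gamma>d/2$. The densities $p$ and $g_k$, and the conditional density of $S$ on $[0,1]$, lie in $[1/L,L]$. Each $m(r,\cdot)$ lies in the β-Hölder ball of radius $L$, and each $\log\omega_k$ lies in the γ-Hölder ball of radius $L$.

Smoothness is thus placed only on the nuisance functions that LLNH estimate. Let $\mathcal P$ be the resulting model, and put $a=\beta/d$, $b=\gamma/d$ and $s=a+b>1/2$.

A *$B$-bit protocol* lets the sites share a random seed and exchange at most $B$ bits, in any number of rounds. The target then reports $\{y:S(x,y)\le\hat r\}$. Given the training data, this set covers a new missing target outcome with probability $F(\hat r)$, where $F(r)=\int m(r,x)p(x)\,dx$.

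Fix $\alpha\in(0,1)$, let $F(r_0)=1-\alpha$, and define
$$\Phi_n(r)=\frac1n\sum_{\text{missing}}\{m(r,X_i)-F(r)\}+\sum_{\text{observed}}\frac{p(X_i)}{\sum_kN_kg_k(X_i)}\{I(S_i\le r)-m(r,X_i)\}.$$
Then $\Phi_n(r_0)$ is the normalized sum of the efficient influence function in Theorem 2.5 of LLNH. We study the remainder $\mathcal R_n$ in
$$F(\hat r)=(1-\alpha)-\Phi_n(r_0)+\mathcal R_n .$$
A protocol is *uniformly efficient* if $\mathcal R_n=o_{\mathbb P}(n^{-1/2})$ uniformly over $\mathcal P$.

### 2.2 The minimax remainder

For $J,B\ge1$, define
$$\Gamma(J)=\Big(J^{-2b}+\frac Jn\Big)\Big(\min\Big\{J^{-2a},\frac J\ell\Big\}+\frac Jn\Big),$$
$$\rho(B)^2=\sup_{J\ge B}\min\Big\{J^{-2s},\frac{\Gamma(J)}B\Big\},\qquad \varepsilon(B)=\min\{\rho(B),\ell^{-1/2}\}.$$
Think of $J$ as the number of cells in a partition of the covariate space. The first factor of $\Gamma$ measures what a source does not know about the target's covariates at that resolution. The second measures what the target does not know about the source's fitted regression.

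**Theorem 2.3 (Attainable coverage error).** There is a constant $C$ such that, for every sequence $B\ge1$, a protocol with $B\log^Cn$ bits satisfies
$$\mathcal R_n=O_{\mathbb P}(\varepsilon(B))+o_{\mathbb P}(n^{-1/2})$$
uniformly over $\mathcal P$.

**Theorem 2.4 (Lower bound).** There is $c_0>0$, depending only on $(\alpha,\beta,\gamma,d)$, with the following property. Let $\varepsilon=\varepsilon(B\log^4n)$ and suppose $\liminf\sqrt n\,\varepsilon>0$. For all large $n$ and every $B$-bit protocol, some law in $\mathcal P$ has $\operatorname{Var}\Phi_n(r_0)\le(\ell+N)^{-1}$ and
$$\mathbb P\Big(|\mathcal R_n|\ge c_0\frac N{\ell+N}\,\varepsilon\Big)\ge\frac13 .$$
This holds even if the sources pool their data with one another for free.

### 2.3 The cost of efficiency

**Corollary 2.5.** Let
$$e_\lambda(t)=1+\max\{-2bt,\,t-1\}+\max\{\min(-2at,\,t-\lambda),\,t-1\},$$
$$\kappa(\lambda)=\max_{0\le t\le1/(2s)}\min\{t,e_\lambda(t)\}.$$
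A uniformly efficient protocol exists with $n^{\kappa(\lambda)}\log^Cn$ bits. None exists with $n^{\kappa'}$ bits if $0\le\kappa'<\kappa(\lambda)$. Under positivity,
$$\kappa(1)=\frac{\max\{0,\ d/2-\gamma,\ d-\beta-\gamma\}}{\beta+\gamma}.$$

When $\lambda=1$ and $\beta=\gamma$, polylogarithmic communication suffices exactly when both nuisance functions can be estimated at rate $n^{-1/4}$. That familiar condition can be weakened with pooled data, but it is necessary for cheap federation. The two nuisances are not interchangeable: if $\gamma<d/2$, the cost is polynomial however large $\beta$ is.

**Remark 2.6.** The loss also appears in the coverage error itself. Take $\lambda=1$ and $n^{\kappa'}$ bits, with $0\le\kappa'<\kappa(1)$. Then $\varepsilon=\ell^{-1/2}$ for large $n$. By Theorem 2.4 and Chebyshev's inequality, under some law and with probability at least $1/4$,
$$|F(\hat r)-(1-\alpha)|\ge\frac{c_0N}{(\ell+N)\sqrt\ell}-\frac4{\sqrt{\ell+N}}.$$
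So however large the fixed ratio $N/\ell$ is made, the worst-case error stays above a fixed multiple of the target-only rate $\ell^{-1/2}$.

### 2.4 Estimation with data splitting

The following device makes the two savings multiply. Its sampling step is a Gaussian case of the correlated sampling of Braverman and Rao (2011), in the Poisson form of Li and Anantharam (2021).

**Proposition 2.7 (Doubly robust inner products).** Suppose the target holds vectors $x,y'$ and a source holds $x',y$, all in a Euclidean space. Fix $\sigma>0$. The target can draw $\tilde x\sim\mathcal N(x,\sigma^2I)$ and send $H$ bits from which the source recovers $\tilde x$, except with probability at most $2^{-H}\exp(\|x-x'\|^2/\sigma^2)$. Moreover,
$$\langle\tilde x,y\rangle-\langle\tilde x-x,y'\rangle\sim\mathcal N\big(\langle x,y\rangle,\ \sigma^2\|y-y'\|^2\big).$$

The source computes the first inner product and the target the second. With $\sigma$ of order $\|x-x'\|/\sqrt H$, the error has order $\|x-x'\|\,\|y-y'\|/\sqrt H$.

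To use this, we must turn a smooth ratio of rough densities into a difference of locally computed vectors. For a space $U$ of piecewise polynomials and a measure $\nu$, put
$$\Lambda(\nu)=\arg\min_{v\in U}\Big\{\int e^{-v}d\nu+\int v\,dx\Big\}.$$
This is entropy balancing (Hainmueller, 2012) toward the uniform distribution. It satisfies $\Lambda(e^u\nu)=\Lambda(\nu)+u$ for $u\in U$. Hence, for empirical covariate measures $\hat P$ and $\hat G_k$, the difference $\Lambda(\hat P)-\Lambda(\hat G_k)$ estimates $\log\omega_k$, although neither term need estimate a log density.

**Algorithm 1: Efficient calibration under a budget**

1. From coarse cell counts, estimate the site shares $\pi_k=N_kg_k/\sum_iN_ig_i$.
2. Agree with source $k$ on a noisy copy $\Lambda(\hat P)+Z_k$. The source now has weights $w_k=\exp\{\Lambda(\hat P)+Z_k-\Lambda(\hat G_k)\}$ toward the surrogate population $e^{Z_k}p$.
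3. Fit $\hat m_k$ locally, with weights $w_k$ at the sources.
4. Put $h_k=\hat\pi_ke^{Z_k}$ for $k\ge1$ and $h_0=1-\sum_{k\ge1}h_k$. Approximate the average of $\sum_kh_k\hat m_k$ over the target subjects with missing outcomes. Use Proposition 2.7 at coarse resolutions and randomly sampled cells at fine ones.
5. Solve for $\hat r$ by bisection.

Appendix A.2 specifies the splits, resolutions and noise levels.

## 3 Numerical Illustration

The table gives exact values of $\kappa(\lambda)$ from Corollary 2.5 for $\beta=\gamma=2$. No simulation is involved.

| Target outcomes | $d=2$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|---|
| $\ell\asymp n$ | 0 | 0 | 1/4 | 1/2 | 3/4 |
| $\ell\asymp n^{4/5}$ | 1/10 | 1/5 | 13/45 | 1/2 | 3/4 |
| $\ell\asymp n^{1/2}$ | 1/5 | 1/3 | 5/13 | 1/2 | 3/4 |

For $d=4$, the cost is $\min(n^{1/3},n/\ell)$ up to subpolynomial factors. Beyond $\ell=n^{2/3}$, bits and target outcomes therefore trade in inverse proportion. For $d=6$ and $d=7$, target outcomes do not lower the exponent at all.

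## 4 Discussion

We determined how much communication efficient multi-source calibration requires. Coarse summaries suffice when $\gamma\ge d/2$ and $\beta+\gamma\ge d$, provided the target observes a fixed fraction of its outcomes. As $\beta+\gamma$ decreases to $d/2$, the exponent tends to one, so the messages must be nearly as long as the data.

The results have several limits. The lower bound is minimax, with least favorable laws that vary with $n$, and does not rule out cheaper efficiency at a fixed law. The protocol uses known smoothness and a common outcome distribution. We have not optimized logarithms or computation, and a short message is not a formal privacy guarantee. Combining the protocol with the selection of compatible sources is left open.

## Appendix A: Technical Details

Constants $c,C>0$ may change between lines and do not depend on $n$, $B$, $r$ or the law. We write $A\lesssim A'$ for $A\le A'\log^Cn$. "With high probability" means with probability tending to one uniformly over $\mathcal P$. Unmarked norms and inner products of functions are in $L_2(dx)$.

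Level $j$ is the dyadic partition into $J_j=2^{jd}$ cubes. Let $U_j\subset V_j$ be its piecewise polynomials of degrees at most $D=\lceil\max(\beta,\gamma)\rceil$ and $D'$ respectively, where $D'$ is a large constant. After rescaling a cell, all norms on these polynomials are equivalent. Hence projection onto $V_j$, under any weight bounded above and below, is bounded in supremum norm. In particular, it approximates $m(r,\cdot)$ within $CJ_j^{-a}$.

### A.1 Proof of Proposition 2.7

Let $f,f'$ be the densities of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$. The shared seed is a unit-rate Poisson process of points $(z_i,t_i)$ with $t_i>0$, each carrying an independent uniform $H$-bit label. The target selects the point minimizing $t_i/f(z_i)$ and sends its label. Among points with that label, the source minimizes $t_i/f'(z_i)$.

The target's location $\tilde x$ has density $f$, and its minimal ratio $\tau$ is an independent standard exponential. Given this point, the others form a Poisson process of intensity at most one. The expected number that the source would prefer is therefore at most $2^{-H}\tau f(\tilde x)/f'(\tilde x)$. Averaging gives $2^{-H}\int f^2/f'=2^{-H}\exp(\|x-x'\|^2/\sigma^2)$.

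Finally, the displayed statistic equals $\langle x,y\rangle+\langle\tilde x-x,y-y'\rangle$. ∎

### A.2 Proof of Theorem 2.3

We have $\Gamma(zJ)\le z^2\Gamma(J)$ for $z\ge1$. Comparing $J\ge MB$ with $JM^{-1/4}$ gives
$$\rho(MB)^2\le M^{-1/4}\rho(B)^2\qquad(M\ge1).\tag{1}$$

Write $\rho=\rho(B)$. Steps 1–4 prove the following claim for a large constant $C_1$. If $\ell\rho^2\log^{C_1}n\le1$, then after exchanging $\lesssim B$ bits, the sites can compute at any $r$, for $O(\log n)$ further bits, an estimate with
$$\mathbb E\big[\{\hat F(r)-F(r)-\Phi_n(r)\}^2I_{\mathcal E}\big]\le\rho^2\log^{C_1}n+\frac C{n\log^7n}.\tag{2}$$
Here $\mathcal E$ is the intersection of the high-probability events below, none of which depends on $r$.

Split each sample into a main block and a constant number of auxiliary blocks, each holding a fraction $\log^{-7}n$. Every step uses fresh auxiliary blocks, and we condition on the preceding ones. Let $P_n$ be the empirical measure of the main block of target subjects with missing outcomes.

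We compute moments as though every use of Proposition 2.7 succeeds, and include success in $\mathcal E$. On $\mathcal E$, all transmitted numbers and their multipliers are at most $n^C$. Rounding to $O(\log n)$ bits therefore changes $\hat F$ by at most $1/n$.

**Step 1: site shares.** Choose a dyadic partition with $\log^Cn$ cells, on each of which every $\log\omega_k$ varies by at most $\log^{-4}n$. The sites exchange auxiliary cell counts and set $\hat\pi_k=N_k\hat G_k(Q)/\sum_iN_i\hat G_i(Q)$ on cell $Q$.

The ratio $\int_Qg_k/\int_Qp$ is an average of $1/\omega_k$ over $Q$. So Bernstein's inequality gives, with high probability,
$$\|\hat\pi_k-\pi_k\|_\infty\le C(N_k/n)\log^{-4}n.\tag{3}$$

**Step 2: the surrogate population.** Define three levels:

- $j_0$ is the first level with $J_j\ge B$;
- $j_*$ is the first level with $J_j^{-s}\le\max(\rho,\,n^{-1/2}\log^{-4}n)$;
- $j_1$ is the last level $j\le j_*$ with $J_j^{1+2a}\le\ell$.

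Write $J_*=J_{j_*}$ and $\bar J=J_{j_1}$. Then $n^c\le\bar J\le J_*\le n^{1-c}$. If $j_0<j_*$, the definition of $\rho$ gives
$$\Gamma(J_j)\le CB\rho^2\qquad(j_0\le j\le j_*).\tag{4}$$

Fix a source and suppress its index. If $j_0\ge j_1$, set $Z=0$ and $w=1$.

Otherwise compute $\Lambda$ in $U_{j_1}$ from auxiliary blocks, and let $v=\Lambda(\hat P)-\Lambda(\hat G)$. Lemma A.1 gives
$$\|v-\log\omega\|_\infty\lesssim\bar J^{-b}+(\bar J/n)^{1/2}.\tag{5}$$
Let $\Delta_j$ project onto $U_j\ominus U_{j-1}$. For $j_0<j\le j_1$ we have $J_j/\ell\le J_j^{-2a}$, so (4) and (5) yield
$$J_j\|\Delta_jv\|^2\lesssim J_j^{1-2b}+\bar J^2/n\le CB\ell\rho^2 .$$

Put $\tau^2=\ell\rho^2$. The target sends the $U_{j_0}$ component of $\Lambda(\hat P)$ to uniform accuracy $\tau$. For each $j_0<j\le j_1$, apply Proposition 2.7 with $x=\Delta_j\Lambda(\hat P)$, $x'=\Delta_j\Lambda(\hat G)$ and $\sigma^2=\tau^2/J_j$. This costs $\lesssim B$ bits and succeeds with high probability.

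Both sites now know $\Lambda(\hat P)+Z$, where $Z\in U_{j_1}$. Gaussian tails in a cellwise basis give $\|Z\|_\infty\lesssim\tau$ with high probability, so $\|Z\|_\infty\le1$ for large $C_1$. The target knows $Z$, and the source knows $w=e^{Z+v}$, which is bounded above and below.

In both cases,
$$\operatorname{dist}_\infty(e^Z\omega/w,\ V_j)\le CJ_j^{-b}\qquad(j_1\le j\le j_*).\tag{6}$$
In the first case this is Taylor approximation of $\omega$. In the second, $e^Z\omega/w=\exp(\log\omega-v)$. Replace $\log\omega$ by its Taylor polynomial on a level-$j$ cell, at cost $CJ_j^{-b}$. By (5), the exponent is then a polynomial of degree $D$ and size at most $n^{-c}$. A fixed number of terms of the exponential series gives accuracy $n^{-b}$, proving (6) for large $D'$.

**Step 3: linearization.** Source $k$ computes the fit $\hat m_k$ of Lemma A.2 at level $j_*$ with weight $w_k$. The target computes $\hat m_0$ with weight $w_0=1$ at a level with $J^\circ\asymp\ell^\theta$ cells, where $\max\{1/(2s),1/(1+2a)\}<\theta<1$.

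With $h_k$ as in Algorithm 1, put $\bar F=\sum_{k\ge0}\int h_k\hat m_k\,dP_n$. Since $\sum_kh_k=1$,
$$\bar F-F=\int m\,d(P_n-P)+\sum_k\int h_k(\hat m_k-m)p+\sum_k\int h_k(\hat m_k-m)\,d(P_n-P).$$
The last sum has second moment at most $Cn^{-1}\sum_k\mathbb E\|\hat m_k-m\|^2\le n^{-1-c}$.

Apply Lemma A.2(iii) to the middle terms, with $q=h_k\omega_k/w_k$. For $k\ge1$, (6) bounds the second moment of the remainder by $C(J_*^{-2s}+n^{-1-c})$.

For $k=0$, write $h_0=\hat\pi_0-\sum_{k\ge1}\hat\pi_k(e^{Z_k}-1)$ and $z=\ell/n+\max_k\|Z_k\|_\infty$. On a rescaled level-$j_1$ cell, each derivative of $h_0$ of fixed order is $O(z)$. Also $\bar J/J^\circ\le n^{-c}$. Taylor expansion of $h_0$ to a large fixed order, and of $\omega_0$ to degree $D$, therefore approximates $q$ within $Cz(J^\circ)^{-b}$ on the finer cells. The remainder has second moment at most $Cz^2\ell^{-1}n^{-c}$.

The linear terms are main-block averages of $h_k\omega_k\{I(S\le r)-m\}$. By (3), replacing $h_k$ by $\pi_k$ costs a second moment of at most
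$$C\max_i\|Z_i\|_\infty^2/\ell+C/(n\log^8n),$$
and the first term is $\lesssim\rho^2$. Replacing main blocks by full samples then costs $C/(n\log^7n)$ and produces $\Phi_n(r)$. Thus $\bar F$ satisfies (2).

**Step 4: evaluating $\bar F$.** The target computes its own term. For a source, we need $\int\hat\pi\hat m\,d\mu$, where $\mu=e^ZP_n$. The factor $\hat\pi$ is known to both sites, at most one, and constant on every cell used below, so we suppress it.

Let $\mu'=wG'$, where $G'$ is the empirical covariate measure of a fresh source block. By cellwise Bernstein bounds, the $L_2(\mu')$ and $L_2(dx)$ norms are equivalent on $V_{j_*}$ with high probability. Let $m_j$ be the $L_2(\mu')$ projection of $\hat m$ onto $V_j$, and put $j'=\min\{j_*,\max(j_0,j_1)\}$. Then
$$\int\hat m\,d\mu=\int m_{j'}\,d\mu+\sum_{j'\le j<j_*}\ \sum_{Q\text{ at level }j}\int d_Q\,d\mu,\qquad d_Q=(m_{j+1}-m_j)I_Q.$$

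*Fine levels.* We sample these as in multilevel Monte Carlo (Giles, 2008). At each level, draw $\lceil B\rceil$ cells uniformly using the shared seed. For each, the target sends the $O(1)$ moments of $\mu$ against $V_{j+1}$ on that cell. This estimates the level's sum without bias, with variance at most $(J_j/B)\sum_Q(\int d_Q\,d\mu)^2$.

The function $d_Q$ lies in a space of bounded dimension that is $\mu'$-orthogonal to the polynomials of degree $D'$ on $Q$. Its coordinates in a $\mu'$-orthonormal basis are linear functionals of $\hat m$ with bounded norm, and they annihilate the Taylor polynomial of $m$. Lemma A.2(i)–(ii) thus give
$$\mathbb E(\|d_Q\|^2\mid\mu,\mu')\le C(J_j^{-1-2a}+1/n).$$

Let $t_Q$ be the polynomial supplied by (6). By orthogonality, $\int d_Q\,d\mu=\int d_Q\,(d\mu-t_Q\,d\mu')$. For any unit-norm $f\in V_{j+1}$ supported on $Q$, the squared mean and the variance give
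$$\mathbb E\Big\{\int f\,(d\mu-t_Q\,d\mu')\Big\}^2\lesssim J_j^{-1-2b}+1/n.$$
By Cauchy–Schwarz, the expected sampling variance is
$$\lesssim(J_j^{-2a}+J_j/n)(J_j^{-2b}+J_j/n)/B\le C\rho^2 .$$
The last inequality uses (4) and the fact that $J_j^{-2a}\le CJ_j/\ell$ at these levels.

*Coarse term.* If $j_0\ge j_1$, the target sends all $O(B)$ moments against $V_{j'}$.

Otherwise $j'=j_1$. Let $x,x'\in V_{j_1}$ represent integration against $\mu$ and $\mu'$, and let $y=m_{j_1}$. The coarse term is $\langle x,y\rangle$. By (5) and Markov's inequality, $\|x-x'\|^2\lesssim\bar J^{-2b}+\bar J/n$ with high probability.

Let $y'$ be the target's fit from Lemma A.2 at level $j_1$, with weight $w'=\exp\{Z+\Lambda(\hat P)-\Lambda(\hat G_0)\}$. We claim that
$$\mathbb E\|y-y'\|^2\lesssim\bar J/\ell+J_*^{-2s}.\tag{7}$$
If $j_1<j_*$, the coordinate argument above shows that both fits have mean squared distance at most $C(\bar J^{-2a}+\bar J/\ell)\le C\bar J/\ell$ from $m$.

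If $j_1=j_*$, their variances contribute $C\bar J/\ell$. Up to $1/n$, their means are the projections $\Pi^\nu m$ and $\Pi^{\nu'}m$ under the weights $\nu=wg$ and $\nu'=w'g_0$. Both weights are close to $e^Zp$, and Lemma A.1 gives $\|\nu-\nu'\|_\infty\lesssim\bar J^{-b}+(\bar J/\ell)^{1/2}$. For $f\in V_{j_1}$,
$$\int f(\Pi^\nu m-\Pi^{\nu'}m)\nu=\int f(m-\Pi^{\nu'}m)(\nu-\nu').$$
So the projections differ by at most $C\bar J^{-a}\|\nu-\nu'\|_\infty$, proving (7).

Apply Proposition 2.7 with $\sigma^2=(\bar J^{-2b}+\bar J/n)/B$, which is at most $n^{-c}$. It costs $\lesssim B$ bits. By (4) and (7), the mean squared error is $\lesssim\rho^2+n^{-c}J_*^{-2s}$.

None of the target's messages depends on $r$. For each $r$, each source returns one number. This proves (2).

**Step 5: solving for the threshold.** Suppose first that $\rho(B)\le\ell^{-1/2}$. Take $\eta\asymp\rho(B)+n^{-1/2}/\log n$, with $1/\eta$ an integer. Run Steps 1–4 with $B\log^{C_2}n$ in place of $B$. By (1), for large $C_2$ the hypothesis of the claim holds, and the right side of (2) is at most $C\eta^2/\log^4n$.

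Also $\mathbb E\{\Phi_n(r)-\Phi_n(r_0)\}^2\le C|r-r_0|/n$. Set $\hat F(0)=0$ and $\hat F(1)=1$. Summing Chebyshev's inequality over the grid $\eta\mathbb Z\cap[0,1]$ shows that
$$|\hat F(r)-F(r)-\Phi_n(r_0)|\le\eta+|r-r_0|/\log^2n$$
at all grid points, except with probability $\mathbb P(\mathcal E^c)+C\log^{-2}n+C\log^5n/(n\eta)=o(1)$.

In $O(\log n)$ evaluations, bisection finds a grid point with $\hat F(\hat r-\eta)<1-\alpha\le\hat F(\hat r)$. This does not require $\hat F$ to be monotone. Since the slope of $F$ lies in $[1/L,L]$,
$$|\mathcal R_n|\le C\eta+L\{|\mathcal R_n|+|\Phi_n(r_0)|\}/\log^2n .$$
As $\Phi_n(r_0)=O_{\mathbb P}(n^{-1/2})$, the theorem follows in this case.

If $\rho(B)>\ell^{-1/2}$, use $\hat F=\int\hat m_0\,dP_n$ without communicating. Step 3 with $h_0=1$ gives a linear term of order $\ell^{-1/2}$, with increments of variance at most $C|r-r_0|/\ell$, and a remainder with second moment at most $\ell^{-1}n^{-c}$. The same grid argument with $\eta\asymp\ell^{-1/2}$ gives $\mathcal R_n=O_{\mathbb P}(\ell^{-1/2})$. ∎

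**Lemma A.1.** Let $\hat P,\hat G_k$ be empirical measures of at least $N'$ draws from $p$ and $g_k$, where $n^c\le J_j\le n^{-c}N'$ and $N'\le Cn$. With $\Lambda$ computed in $U_j$, with high probability
$$\|\Lambda(\hat P)-\Lambda(\hat G_k)-\log\omega_k\|_\infty\le C\{J_j^{-b}+(J_j\log n/N')^{1/2}\}.$$

*Proof.* The objective separates over cells. Rescale one cell to unit volume. For a density bounded above and below, the objective is at least $\int|v|-C$ and is bounded at $v=0$. Its minimizer is therefore bounded, and the objective is uniformly strongly convex on a unit ball around it.

Suppose another measure changes the gradient by at most a small $\epsilon$ on this ball. The new gradient points strictly outward on a sphere of radius $C\epsilon$. By convexity, a minimizer exists and all minimizers lie inside that sphere.

For empirical measures, Bernstein's inequality, an $n^{-2}$-net and a union bound over cells give $\epsilon=C(J_j\log n/N')^{1/2}$. For the population measures, choose $t\in U_j$ within $CJ_j^{-b}$ of $\log\omega_k$. Then $\|p-e^tg_k\|_\infty\le CJ_j^{-b}$, so
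$$\Lambda(p)=\Lambda(e^tg_k)+O(J_j^{-b})=\Lambda(g_k)+t+O(J_j^{-b}).\qquad∎$$

The next lemma is an iterative form of the empirical higher-order correction of Liu et al. (2017).

**Lemma A.2.** Fix a site $k$, a weight $w$ bounded above and below, and a level with $n^c\le J=J_j\le n^{-c}N_k$. Let $\bar m$ be the $L_2(wg_k)$ projection of $m=m(r,\cdot)$ onto $V_j$. There is a local fit $\hat m\in V_j$ with the following properties, conditional on an auxiliary block in a high-probability event not depending on $r$.

(i) $\|\mathbb E\hat m-\bar m\|_\infty\le1/n$.

(ii) $\operatorname{Var}\langle h,\hat m\rangle\le C\|h\|^2/N_k$ for every $h$.

(iii) If $\operatorname{dist}_\infty(q,V_j)\le\delta$, then $\int(\hat m-m)qwg_k$ equals the main-block average of $qw\{I(S\le r)-m\}$, up to a remainder with second moment at most
$$C\{J^{-2a}\delta^2+(\delta^2+n^{-c}\|q\|_\infty^2)/N_k\}.$$

*Proof.* Let $\Pi$ be the Lebesgue projection onto $V_j$, with kernel $\mathsf k$, so that $\mathsf k(x,x)\le CJ$. Define $Gf=\Pi(wg_kf)$, and let $\hat G$ be its empirical version from an auxiliary block. Both operators act cellwise, in blocks of bounded size. By Bernstein's inequality, with high probability $I-\hat G^{-1}G$ has norm at most $n^{-c}$ in both $L_2$ and $L_\infty$.

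Start from $f_0=0$ and iterate a constant number $M\ge2$ of times:
$$f_i=f_{i-1}+\hat G^{-1}\,\mathbb P_i\big[\mathsf k(X,\cdot)w(X)\{I(S\le r)-f_{i-1}(X)\}\big].$$
Here $\mathbb P_i$ averages over a fresh auxiliary block for $i<M$, and over the main block for $i=M$. Set $\hat m=f_M$. Then
$$f_i-\bar m=(I-\hat G^{-1}G)(f_{i-1}-\bar m)+\hat G^{-1}\xi_i,$$
where the $\xi_i$ are martingale differences. If block $i$ has size $n_i$, then
$$\mathbb E\langle h,\xi_i\rangle^2\le C\|h\|^2\{1+\sup_x\mathbb Ef_{i-1}(x)^2\}/n_i .$$
Taking $h=\hat G^{-1}\mathsf k(x,\cdot)$ shows inductively that $\sup_x\mathbb E(f_i-\bar m)(x)^2\le n^{-c}$ for $i\ge1$.

The mean error is $-(I-\hat G^{-1}G)^M\bar m$, which gives (i) for large $M$. The blocks $i<M$ contribute variance at most $n^{-c}\|h\|^2/N_k$ to $\langle h,\hat m\rangle$, and the main block contributes at most $C\|h\|^2/N_k$. This gives (ii).

For (iii), orthogonality gives $|\int(\bar m-m)qwg_k|\le CJ^{-a}\delta$. Let $\bar q$ be the weighted projection of $q$. The remaining term is $\langle G\bar q,\hat m-\bar m\rangle$. Up to the errors just bounded, it equals the centered main-block average of
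$$(\hat G^{-1}G\bar q)\,w\,\{I(S\le r)-f_{M-1}\}.$$
Replacing $\hat G^{-1}G\bar q$ by $q$, and $f_{M-1}$ by $m$, costs variance at most $C(\delta^2+n^{-c}\|q\|_\infty^2)/N_k$. ∎

### A.3 Proof of Theorem 2.4

Merge the sources into one party, and put $B'=B\log^3n$. By the definition of $\varepsilon$, there is a power $J$ of $2^d$ such that
$$J\ge B'\log n,\qquad J^{-2s}\ge c\varepsilon^2,\qquad\Gamma(J)\ge cB'\varepsilon^2,\tag{8}$$
where $c$ depends only on $(d,s)$. In particular, $J\to\infty$ and $J\le Cn^{1/(2s)}$.

**Step 1: the priors.** Let $\phi\not\equiv0$ be smooth, supported inside the unit cube, and odd under reflection through its center, with $|\phi|\le1$. Let $\phi_j$ be its copy on cell $j$. Put $\alpha_*=\min(\alpha,1-\alpha)/2$ and $\chi=I_{[0,\alpha_*]}-I_{[1-\alpha_*,1]}$. For small constants $c_1,c_2$, set
$$\delta_1=c_1J^{-b},\qquad\delta_2=c_1\min\{J^{-a},\varepsilon J^b\sqrt{B'}\},\qquad t_*=\frac{c_2\varepsilon}{\delta_1\delta_2}.$$
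Then $t_*=c_2c_1^{-2}\max\{\varepsilon J^s,B'^{-1/2}\}$. By (8), $t_*\le1/2$ for small $c_2$, and $t_*\sqrt J\to\infty$.

Under $\mathbb P_0$, draw independently in each cell:

- $W_j$ with density $\nu(w)=4\cos^2(2\pi w)$ on $[-1/4,1/4]$;
- uniform signs $\zeta_j$ and $\zeta_j'$;
- $v_j$ uniform on $[-1,1]$.

Let $\mathbb P_t$ have density $\prod_j(1+t\zeta_jv_j)$ relative to $\mathbb P_0$. Put $u_j=W_j+\delta_1\zeta_j$ and $u_j'=W_j+\delta_1\zeta_j'$, and take
$$p=g_0=1+\sum_ju_j\phi_j,\qquad g_k=1+\sum_ju_j'\phi_j\quad(k\ge1).$$
Given $X=x$, let $S$ have density $1+\delta_2\chi(\cdot)\sum_jv_j\phi_j(x)$.

The densities are rough, but on a rescaled cell every derivative of $\log\omega_k$ is $O(|u_j-u_j'|)=O(\delta_1)$. Thus all these laws lie in $\mathcal P$ when $c_1=c_1(\beta,\gamma,d)$ is small.

**Step 2: a small remainder gives a test.** Write $r^\circ=1-\alpha$. For $r$ near $r^\circ$, the marginal score distribution is $r+\Delta$ at the target and $r+\Delta'$ at the sources. Here $\Delta=\alpha_*\|\phi\|^2\delta_2J^{-1}\sum_ju_jv_j$, and $\Delta'$ has $u'_j$ in place of $u_j$. By Chebyshev's inequality,
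$$\Delta-\Delta'=\begin{cases}o_{\mathbb P}(\varepsilon)&\text{under }\mathbb P_0,\\ c_3\varepsilon+o_{\mathbb P}(\varepsilon)&\text{under }\mathbb P_{t_*},\end{cases}\qquad c_3=\alpha_*\|\phi\|^2c_2/3 .$$

Uniformly in this family, $\omega_k\to1$, $m(r,x)\to r$ and $r_0\to r^\circ$. Let $\bar I$ be the fraction of all observed scores that are at most $r^\circ$. Comparing independent centered summands gives
$$\Phi_n(r_0)=\bar I-r^\circ-\frac{\ell\Delta+N\Delta'}{\ell+N}+\text{a term with second moment }o(1/n).$$
This also proves the variance assertion of the theorem.

When $\mathcal R_n$ and $\Phi_n(r_0)$ are small, $\hat r$ is near $r^\circ$ and $F(\hat r)=\hat r+\Delta$. Hence
$$\hat r+\bar I-2r^\circ=\mathcal R_n-\frac N{\ell+N}(\Delta-\Delta')+o_{\mathbb P}(n^{-1/2}).$$
Take $c_0=c_3/3$. If the theorem failed along a subsequence, thresholding the left side would test $\mathbb P_0$ against $\mathbb P_{t_*}$ with both errors at most $1/3+o(1)$. Sending the source count and announcing the decision adds $O(\log n)$ bits. It therefore suffices to show that every event $E$ determined by this longer transcript satisfies
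$$|\mathbb P_{t_*}(E)-\mathbb P_0(E)|\le1/4+o(1).\tag{9}$$

**Step 3: reduction to signs.** Condition on all protocol randomness, on each covariate up to reflection within its cell, on $|\chi(S)|$, and on the position of $S$ within its interval of constancy of $\chi$. These variables are independent of the parameters.

The remaining informative data in cell $j$ are two kinds of signs. The sign of $\phi_j(X)$ has mean $u_j|\phi_j(X)|$ at the target and $u_j'|\phi_j(X)|$ at the sources. When $\chi(S)\ne0$, the sign of $\chi(S)\phi_j(X)$ has mean $\delta_2v_j|\phi_j(X)|$. Given the parameters, all these signs are independent.

Call the covariate signs $A_j$ at the target and $A_j'$ at the sources. Call the outcome signs $O_j$ and $O_j'$. With high probability, every cell contains at most $Cn/J$ subjects, of whom $\ell_j\le C(\ell/J+\log J)$ are target subjects with outcomes. We work on this event. Define
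$$\sigma_1=\min\{1,\delta_1\sqrt{n/J}\},\qquad\sigma_2=\min\{1+\delta_2\sqrt{\ell/J},\ \delta_2\sqrt{n/J}\}.$$

Since $1+t\zeta v=(1-t)+t(1+\zeta v)$, we may generate $\mathbb P_t$ by placing each cell in a set $\mathcal I$ with probability $1-t$. Cells in $\mathcal I$ follow $\mathbb P_0$, and the others follow $\mathbb P_1$. Differentiating the product density gives
$$\frac d{dt}\mathbb P_t(E)=\frac1{1-t}\,\mathbb E\Big[I_E\sum_{j\in\mathcal I}\zeta_jv_j\Big].\tag{10}$$
Condition also on $\mathcal I$ and on everything in the other cells.

**Step 4: splitting the score.** Let $\xi_j$ be $(1-v_j^2)/2$ times the derivative in $v_j$ of the log likelihood of $O_j$. Define $\xi_j'$ in the same way from $O_j'$. Given $v_j$, each is a sum of independent centered terms bounded by $\delta_2$. Integration by parts on $[-1,1]$ gives
$$\mathbb E(v_j-\xi_j\mid O_j)=0,\qquad\mathbb E(v_j-\xi_j\mid O_j,O_j')=\mathbb E(\xi_j'\mid O_j,O_j').\tag{11}$$
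Now write
$$\zeta_jv_j=\zeta_j(v_j-\xi_j)-\zeta_j'\xi_j+(\zeta_j+\zeta_j')\xi_j .$$
We bound the three contributions to (10) under different conditionings. Below, $\|f\|_{\psi_2}=\inf\{z:\mathbb Ee^{f^2/z^2}\le2\}$.

*First term.* Condition on all $W_j$ and $O_j$. The remaining inputs, $A_j$ and $(A_j',O_j')$, are independent across parties and cells. Given the data, the summand has mean $f_jf_j'$, where
$$f_j=\mathbb E(\zeta_j\mid A_j,W_j),\qquad f_j'=\mathbb E(v_j-\xi_j\mid O_j,O_j').$$
Both factors are conditionally centered, the second by (11).

The first factor is the hyperbolic tangent of half a log likelihood ratio. Given $\zeta_j$, that ratio is a sum of at most $Cn/J$ independent terms of size $O(\delta_1)$ and mean $O(\delta_1^2)$. Hoeffding's inequality and $|\tanh z|\le\min(1,|z|)$ give $\|f_j\|_{\psi_2}\le C\sigma_1$.

For the second factor, use its two expressions in (11), Jensen's inequality and $\delta_2^2\log J\le C$. They give $\|f_j'\|_{\psi_2}\le C\sigma_2$ before conditioning on $O_j$. By Markov's inequality, outside an event of probability $2Jn^{-4}$, all the corresponding conditional exponential moments are at most $n^4$. The conditional $\psi_2$ norms are then at most $C\sigma_2\sqrt{\log n}$.

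Lemma A.3 bounds the contribution by $C\sigma_1\sigma_2\sqrt{(B+\log n)\log n}$. By Cauchy–Schwarz, the exceptional event adds at most $C\sigma_1\sigma_2$.

*Second term.* Condition instead on all $W_j$ and $v_j$. The inputs $(A_j,O_j)$ and $(A_j',O_j')$ are again independent. The target's factor is $\xi_j$, and the source's is $\mathbb E(\zeta_j'\mid A_j',W_j)$. They are centered, with $\psi_2$ norms at most $C\sigma_2$ and $C\sigma_1$. Lemma A.3 gives the same bound.

*Third term.* The data depend on $(W_j,\zeta_j,\zeta_j')$ only through $(u_j,u_j')$. We may therefore replace $\zeta_j+\zeta_j'$ by $\vartheta_j=\mathbb E(\zeta_j+\zeta_j'\mid u_j,u_j')$. This vanishes unless $u_j=u_j'$, and Bayes' rule gives
$$\mathbb E\vartheta_j^2=\int\frac{\{\nu(u-\delta_1)-\nu(u+\delta_1)\}^2}{\nu(u-\delta_1)+\nu(u+\delta_1)}\,du\le8\delta_1^2\int\{(\sqrt\nu)'\}^2 .$$
The products $\vartheta_j\xi_j$ are independent and centered, $\vartheta_j$ is independent of $\xi_j$, and $\mathbb E\xi_j^2\le\ell_j\delta_2^2$. The contribution is thus at most $C_0\delta_1\delta_2\sqrt\ell$, for an absolute constant $C_0$.

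**Step 5: conclusion.** Integrating (10) yields
$$|\mathbb P_{t_*}(E)-\mathbb P_0(E)|\le Ct_*\sigma_1\sigma_2\sqrt B\log n+2C_0c_2\varepsilon\sqrt\ell+o(1).$$
Since $\varepsilon\le\ell^{-1/2}$, the second term is at most $1/4$ for small $c_2$.

For the first term, let $\Gamma_1,\Gamma_2$ be the two factors of $\Gamma(J)$. We have $\sigma_1\le C\delta_1/\sqrt{\Gamma_1}$. If $\delta_2=c_1J^{-a}$, then $\sigma_2\le C\delta_2/\sqrt{\Gamma_2}$. Otherwise $t_*\le CB'^{-1/2}$, and $\sigma_2\le1+C\delta_2/\sqrt{\Gamma_2}$ because $\Gamma_2\le CJ/\ell$. In either case, (8) gives
$$t_*\sigma_1\sigma_2\le CB'^{-1/2}+C\varepsilon/\sqrt{\Gamma(J)}\le CB'^{-1/2}.$$
The first term is therefore $O(\log^{-1/2}n)$, which proves (9). The constants $c_1,c_2,c_3$ depend only on $(\alpha,\beta,\gamma,d)$. ∎

For uniform signs, the next lemma follows from Hadar et al. (2019). We prove the sub-Gaussian version through conditional second moments, in the spirit of Vidick (2012).

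**Lemma A.3.** Two parties hold $(A_j)_{j\le q}$ and $(A_j')_{j\le q}$, with all $2q$ variables independent. Let $f_j(A_j)$ and $f_j'(A_j')$ be centered, with $\psi_2$ norms at most $\sigma$ and $\sigma'$. If $E$ is determined by the transcript of a deterministic $B$-bit protocol, with $B\ge1$, then
$$\Big|\mathbb E\Big[I_E\sum_jf_jf_j'\Big]\Big|\le C\sigma\sigma'\sqrt B.$$

*Proof.* Rescale so that $\sigma=\sigma'=1$, and add independent Gaussian noise to give every coordinate variance one. This leaves the expectation unchanged and keeps the $\psi_2$ norms bounded.

Each transcript corresponds to a product set of inputs, whose sides have probabilities $e^{-h}$ and $e^{-h'}$, say. The mean of $h+h'$ is the entropy of the transcript, which is at most $CB$. Given the transcript, the vectors $f,f'$ are independent. Write their conditional means as $\mu,\mu'$ and their conditional covariances as $I+H$ and $I+H'$.

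We have $\mathbb E\langle f,f'\rangle^2=q$, while the conditional second moment is at least $\operatorname{tr}\{(I+H)(I+H')\}+\langle\mu,\mu'\rangle^2$. Also $\mathbb E\operatorname{tr}H=-\mathbb E\|\mu\|^2$, and likewise for $H'$. Therefore
$$\mathbb E\langle\mu,\mu'\rangle^2\le\mathbb E\{\|\mu\|^2+\|\mu'\|^2-\operatorname{tr}(HH')\}.\tag{12}$$

By Jensen's inequality, the conditional mean of any function $\Psi(f)$ is at most $\log\mathbb Ee^{\Psi(f)}+h$. Linear $\Psi$ gives $\|\mu\|^2\le Ch$.

For symmetric $M$ with $\|M\|_{\rm op}\le1$ and $|z|\le c$, the Hanson–Wright bound (Rudelson and Vershynin, 2013) states that
$$\log\mathbb E\exp\{z(f^\top Mf-\operatorname{tr}M)\}\le Cz^2\|M\|_F^2 .$$
Taking a small constant $z$ of either sign gives
$$|\operatorname{tr}(MH)|\le\tfrac12\|M\|_F^2+Ch.\tag{13}$$

Split $H=H_+-H_-$ into positive and negative parts. Since $I+H\succeq0$, we have $\|H_-\|_{\rm op}\le1$. Taking $M=H_-$ in (13) gives $\|H_-\|_F^2\le Ch$, and similarly $\|H_-'\|_F^2\le Ch'$.

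Let $\Pi_+$ project onto the range of $H_+$. Taking $M=\Pi_+H_-'\Pi_+$ gives $\operatorname{tr}(H_+H_-')\le C(h+h')$. By symmetry,
$$-\operatorname{tr}(HH')\le\operatorname{tr}(H_+H_-')+\operatorname{tr}(H_-H_+')\le C(h+h').$$
The right side of (12) is thus at most $CB$, and Cauchy–Schwarz finishes the proof. ∎

### A.4 Proof of Corollary 2.5

Write $\kappa=\kappa(\lambda)$, and note that $n\Gamma(n^t)\asymp n^{e_\lambda(t)}$.

Take $B=n^\kappa$ and $J=n^t\ge B$. If $t\ge1/(2s)$, then $J^{-2s}\le1/n$. Otherwise $e_\lambda(t)\le\kappa$, by the definition of $\kappa$ and continuity. Hence $\rho(n^\kappa)\le Cn^{-1/2}$. By (1), $\rho(n^\kappa\log n)=o(n^{-1/2})$, and Theorem 2.3 gives uniform efficiency.

If $0\le\kappa'<\kappa$, choose $t<1/(2s)$ with $\min\{t,e_\lambda(t)\}>\kappa'$. Taking $J=n^t$ shows that $\sqrt n\,\rho(n^{\kappa'}\log^4n)\to\infty$. Since $\ell\le Cn$, Theorem 2.4 rules out uniform efficiency.

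Finally, $e_1(t)=\max\{(1-2b)t,\,2t-1\}$ is convex and at most $t$ on $[0,1/(2s)]$. Its maximum is attained at an endpoint, which gives the formula for $\kappa(1)$. ∎
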